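\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Reentrance of the TAP equations in the MSK model]{Reentrance of the Thouless-Anderson-Palmer equations in the Multi-species Sherrington-Kirkpatrick model}
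\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu proved the Thouless-Anderson-Palmer (TAP) equations for the multi-species Sherrington-Kirkpatrick model at inverse temperatures $\beta$ below an explicit threshold. We show that their true range of validity need not be an interval. Given two disjoint compact sets of positive inverse temperatures and a small enough field $h>0$, we construct a positive definite model in which the equations hold on the first set, with Wu's error bounds, and fail on the second. With $h$ held fixed as $\beta$ varies, we also find the exact field $h_*$ at which this reentrance disappears. For $0<h<h_*$ the range of validity can have arbitrarily many components. For $h\ge h_*$ it is an interval whenever the variance profile has positive diagonal, and the replica symmetric phase is an interval in every model, convex or not. The proofs use the free energy formula of Boursier and Mourrat.
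\end{abstract}

\maketitle

\section{Introduction and Main results}

In the multi-species Sherrington-Kirkpatrick (MSK) model~\cite{BCMT15}, the spins are split into finitely many groups, and the variance of a coupling depends on the groups of its two endpoints. Wu~\cite{Wu23} proved the TAP equations for this model at all inverse temperatures below a threshold, and it is natural to ask for the best threshold. We show that in a weak field there may be no threshold that separates validity from failure. Cooling can destroy and restore the equations any number of times, at prescribed temperatures. We then determine exactly how weak the field has to be for them to be restored.

\subsection{MSK model}
A \emph{model} consists of proportions $\lambda_1,\dots,\lambda_m>0$ with sum one and a symmetric matrix $\Delta^2=(\Delta^2_{st})_{s,t\le m}$ with nonnegative entries and no zero row. Every positive integer is assigned a species, in such a way that the set $I_s$ of indices $i\le N$ of species $s$ has size $\lambda_sN+O(1)$. For $\sigma\in\{-1,1\}^N$ let
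\begin{equation}\label{eq:H}
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i,
\end{equation}
where the $g_{ij}=g_{ji}$ are independent centered Gaussians, with variance $\Delta^2_{st}$ for $i\in I_s$ and $j\in I_t$. We write $Z_N=\sum_\sigma e^{H_N(\sigma)}$, $F_N=N^{-1}\E\log Z_N$, and $\la\cdot\ra$ for the Gibbs average. A model is \emph{convex} if $\Delta^2$ is positive semi-definite. We call it \emph{regular} if $\Delta^2$ is positive definite and all its entries are positive. Put
\[
\Lambda=\diag(\lambda_s),\qquad S=\Delta^2\Lambda,\qquad Q(u)=\sum_{s,t}\lambda_s\lambda_t\Delta^2_{st}u_su_t,\qquad \beta_c=\rho(S)^{-1/2},
\]
where $\rho$ is the spectral radius. The overlap $R$ of two replicas is the vector with coordinates $R_s=(\lambda_sN)^{-1}\sum_{i\in I_s}\sigma^1_i\sigma^2_i$.

Throughout, $\eta$ is a standard Gaussian and
\[
f_h(x)=\E\tanh^2(h+\sqrt x\,\eta),\qquad a_h(x)=\E\sech^4(h+\sqrt x\,\eta).
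\]
For $h>0$ the system
\begin{equation}\label{eq:fix}
q_s=f_h(x_s),\qquad x_s=\beta^2(Sq)_s,\qquad s=1,\dots,m,
\end{equation}
has a unique solution (Lemma~\ref{lem:fix}). The replica symmetric free energy is
\[
\RS=\sum_s\lambda_s\E\log 2\cosh(h+\sqrt{x_s}\,\eta)+\frac{\beta^2}{4}Q(\one-q).
\]

The limit $F=\lim_N F_N$ was identified for convex models in~\cite{BCMT15,Pan15}, and written as an optimization over martingales by Chen, Issa and Mourrat~\cite{CIM25}. Convexity was removed in~\cite{CIM26} in zero field, and by Boursier and Mourrat~\cite{BM26} in general. For one species, $F=\RS$ holds exactly in the de Almeida-Thouless region~\cite{Ton02,Lop26}. For several species, conditions of de Almeida-Thouless type that force $F<\RS$ in positive definite models were given by Bates, Sloman and Sohn~\cite{BSS19} and by Dey and Wu~\cite{DW21}. These conditions compare $\beta$ with a quantity that itself depends on $\beta$, so they do not say whether the symmetry, once broken, stays broken.

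\subsection{TAP equations}
For $i\in I_s$, the error in the equation of Thouless, Anderson and Palmer~\cite{TAP77} is
\[
\cE_i=\la\sigma_i\ra-\tanh\Big(\frac{\beta}{\sqrt N}\sum_{j\ne i}g_{ij}\la\sigma_j\ra+h-b_s\la\sigma_i\ra\Big),\qquad b_s=\beta^2(S(\one-q))_s .
\]
For one species at high temperature it was bounded by Talagrand~\cite{Tal11}, Chatterjee~\cite{Cha10}, and Adhikari, Brennecke, von Soosten and Yau~\cite{ABSY21}. When $h=0$ all magnetizations vanish and there is nothing to prove. For a given model and $h>0$ we study the sets
\[
\sT_h=\Big\{\beta>0:\lim_{N\to\infty}\max_{i\le N}\E\,\cE_i^2=0\Big\},\qquad \sR_h=\{\beta>0:F=\RS\}.
\]

A return from the glass phase to the paramagnetic phase under cooling is called reentrance, or inverse freezing. It has been studied for spin glasses in which a spin may also take the value zero~\cite{SS05,CL05}. Here the spins are $\pm1$, the couplings are centered, and the mechanism is different. We know of no earlier example in the MSK model.

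\subsection{Main results}
Our starting point is the following theorem.

\begin{thm}[{\cite[Theorem 1.2]{Wu23}}]\label{thm:wu}
Let $\beta_0=\beta_c/2$ for convex models and $\beta_0=\beta_c/\sqrt8$ otherwise. If $\beta<\beta_0$, then for every $k\ge1$ there is a constant $C$, independent of $N$, such that
\begin{equation}\label{eq:rate}
\max_{i\le N}\E\,\cE_i^{2k}\le \frac{C}{N^k}.
\end{equation}
\end{thm}

The first result says that the set of temperatures at which~\eqref{eq:rate} holds can follow any prescribed finite pattern.

\begin{thm}\label{thm:pattern}
Let $K_+,K_-\subset(0,\infty)$ be disjoint nonempty compact sets and let $\Theta\ge1$. For every sufficiently small $h_0>0$ there is a regular model such that, for all $h\in[h_0/\Theta,\Theta h_0]$:
\begin{itemize}
\item[(i)] if $\beta\in K_+$, then~\eqref{eq:rate} holds for every $k$, and $F=\RS$;
\item[(ii)] if $\beta\in K_-$, then $\limsup_{N}\max_i\E\,\cE_i^2>0$, and $F<\RS$.
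\end{itemize}
\end{thm}

For large $\Theta$ this covers the line $h=\beta h_0$, along which the field is also divided by the temperature. In the second result $h$ is held fixed, as in~\eqref{eq:H}. Define
\begin{equation}\label{eq:hstar}
h_*=\sup\Big\{h\ge0:\ \E\big[(\eta^2-2)\tanh^2(h+\sqrt x\,\eta)\big]>0\text{ for some }x>0\Big\}.
\end{equation}
A rough numerical evaluation, which we do not use, gives $h_*\approx0.28$.

\begin{thm}\label{thm:field}
We have $0<h_*<\infty$, and the following dichotomy holds.
\begin{itemize}
\item[(i)] Let $h\ge h_*$. For every model there is $\beta_*\in[\beta_c,\infty)$ such that $\sT_h\subseteq\sR_h=(0,\beta_*]$. If $\Delta^2_{ss}>0$ for all $s$, in particular if the model is convex, then $\sT_h=(0,\beta_*]$.
\item[(ii)] Let $0<h<h_*$. There is $\theta=\theta(h)>1$ such that, for any disjoint nonempty compact sets $K_+,K_-\subset[1,\theta]$, some regular model has $\sT_h=\sR_h$, $K_+\subset\sT_h$ and $K_-\cap\sT_h=\emptyset$. In particular, $\sT_h$ can have arbitrarily many connected components.
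\end{itemize}
\end{thm}

Theorem~\ref{thm:field} makes no claim about the rate of convergence. The value of $h_*$ has the following origin. A rare species sees a much more abundant one as a Gaussian random field, and hardly acts back on it. If the variance $x$ of that field is large, the tendency of the rare species to freeze is proportional to $\beta^2/\sqrt x$. So cooling melts it when $x$ grows faster than $\beta^4$. A chain of ever rarer species can produce this growth if $f_h(x)$ grows faster than $\sqrt x$ somewhere, which is the condition in~\eqref{eq:hstar}. If $f_h$ has no such range, no model can produce it.

The number of species in these constructions depends on the pattern. For a single reentrance, two are enough.

\begin{ex}[Two species]\label{ex:two}
There are a regular two-species model, a field $h>0$ and $\beta_1\in(1/2,1)$ such that~\eqref{eq:rate} holds at $\beta=1/5$ and at $\beta=\beta_1$, while $1/2\notin\sT_h=\sR_h$. The model has $\lambda_2\ll\lambda_1$, and $S$ is close to
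\[
\begin{pmatrix}1&0\\ \eps_0h^{-2}&16\end{pmatrix}
\]
for a small constant $\eps_0$ and a small $h$. The proof is in Section~\ref{sec:pattern}.
\end{ex}

\begin{ex}[Bipartite model]
Let $m=2$, $\Delta^2_{11}=\Delta^2_{22}=0$ and $h\ge h_*$. By Theorem~\ref{thm:field}, the replica symmetric phase is an interval $(0,\beta_*]$ and the TAP equations fail at every $\beta>\beta_*$. Since the diagonal vanishes, we do not prove that they hold on all of $(0,\beta_*]$.
\end{ex}

\section{Proof of main results}

Constants $C$ do not depend on $N$ and may change from line to line. We use repeatedly that, for $\varphi\ge0$,
\begin{equation}\label{eq:mono}
\sqrt x\,\E\varphi(h+\sqrt x\,\eta)=\frac1{\sqrt{2\pi}}\int\varphi(z)e^{-(z-h)^2/2x}\,dz\quad\text{is nondecreasing in }x>0.
\end{equation}
The same identity with $\varphi=\sech^2$ gives
\begin{equation}\label{eq:tail}
1-f_h(x)\le\sqrt{2/(\pi x)} .
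\end{equation}

\begin{lem}\label{lem:fix}
For $\beta,h>0$ and any square matrix $S$ with nonnegative entries, \eqref{eq:fix} has a unique solution $q\in[0,1]^m$. It lies in $(0,1)^m$ and is continuous in $(\beta,h,S)$.
\end{lem}

\begin{proof}
Existence follows from Brouwer's theorem, and $0<f_h<1$. By the Lata{\l}a-Guerra lemma \cite[Appendix A.14]{Tal11}, $f_h(x)/x$ is strictly decreasing. By~\eqref{eq:mono}, $xf_h(x)$ is strictly increasing. Hence $|\log(f_h(x)/f_h(x'))|<|\log(x/x')|$ for distinct $x,x'>0$. For two solutions, either $x_s=x_s'=0$ or $|\log(x_s/x'_s)|\le\max_t|\log(q_t/q'_t)|$. So this maximum is zero. Continuity follows from uniqueness and compactness.
\end{proof}

The key ingredient is an exact description of $\sR_h$. Let $B$ be a Brownian motion. For $x>0$, let $X$ solve
\[
X(r)=h+B(r)+\int_0^r\mathbf 1_{\{u>x\}}\tanh X(u)\,du .
\]
For $r\ge x$, It\^o's formula gives $d\tanh X=\sech^2X\,dB$ and shows that $e^{r/2}\sech X(r)$ is a martingale. Let $\alpha^x$ be the martingale that equals $\tanh X(r)$ for $r\ge x$, and set
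\begin{gather*}
D_x(y)=\E\alpha^x(x+y)^2-f_h(x)=\int_x^{x+y}\E\sech^4X(r)\,dr,\\
J_x(d)=\int_0^\infty(d-D_x(y))_+\,dy,\qquad \kappa(x)=\sup_{y>0}\frac2{y^2}\int_0^yD_x(u)\,du .
\end{gather*}
Conditioning on $X(x)$ and using~\eqref{eq:mono}, and then the martingale $e^{r/2}\sech X(r)$, we get
\begin{equation}\label{eq:D}
\sqrt x\,D_x(y)\text{ is nondecreasing in }x,\qquad 0\le1-f_h(x)-D_x(y)\le e^{-y/2}.
\end{equation}
Also $D_x'(0)=a_h(x)$, and $D_x'\le1-f_h(x)$ because $\sech^2X$ is a supermartingale after time $x$. With~\eqref{eq:tail} and~\eqref{eq:D} this gives, for some $c_*\in(0,\infty)$,
\begin{equation}\label{eq:kappa}
a_h(x)\le\kappa(x)\le1,\qquad \sqrt x\,\kappa(x)\uparrow c_*\quad\text{as }x\uparrow\infty .
\end{equation}

\begin{thm}\label{thm:crit}
For every model and all $\beta,h>0$ we have $F\le\RS$. Equality holds if and only if
\begin{equation}\label{eq:C}
\frac{\beta^2}2Q(d)\le\sum_s\lambda_sJ_{x_s}(d_s)\qquad\text{for all }d\in[0,\infty)^m .
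\end{equation}
\end{thm}

This is a first-order optimality condition. For one species, conditions of this kind are in~\cite[Chapter 13]{Tal11} and~\cite{JT17}. For convex models, its necessity is essentially the one-step perturbation of~\cite{Ton02,BSS19}. The second key result passes from $\sR_h$ to $\sT_h$. Let $\omega(u)=u/\artanh u\le1$.

\begin{thm}\label{thm:tap}
Let $h>0$.
\begin{itemize}
\item[(i)] In every model, $\sT_h\subseteq\sR_h$.
\item[(ii)] If $\Delta^2_{ss}>0$ for all $s$, then $\sT_h=\sR_h$.
\item[(iii)] If the model is convex and $\beta^2\rho\big(S\diag(\omega(q_s))\big)<1$, then~\eqref{eq:rate} holds for all $k$.
\end{itemize}
\end{thm}

We use Theorem~\ref{thm:crit} through two tests, which become complementary when $S$ tends to a triangular matrix.

\begin{cor}\label{cor:tests}
If $\beta^2\rho\big(S\diag(\kappa(x_s))\big)\le1$, then $F=\RS$. If $\beta^2S_{ss}\kappa(x_s)>1$ for some $s$, then $F<\RS$.
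\end{cor}

\begin{proof}
On $[0,\infty)$, the function $J_x$ is the Legendre transform of the convex function $y\mapsto\int_0^yD_x$. So $\kappa(x)$ is the least constant with $J_x(d)\ge d^2/(2\kappa(x))$ for all $d\ge0$. The first hypothesis gives $\beta^2Q(d)\le\sum_s\lambda_sd_s^2/\kappa(x_s)$, hence~\eqref{eq:C}. Under the second, \eqref{eq:C} fails for some $d$ supported on the coordinate $s$.
\end{proof}

Since $J_x(d)\sim d^2/(2a_h(x))$ as $d\downarrow0$, condition~\eqref{eq:C} also implies the de Almeida-Thouless inequality
\begin{equation}\label{eq:AT}
\beta^2Q(d)\le\sum_s\lambda_sd_s^2/a_h(x_s)\qquad\text{for all }d\in[0,\infty)^m .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:crit}}
For later use we allow the field on a spin $i\in I_s$ to be $h_s+\sqrt{v_s}\,\eta_i$, where $h_s\in\mathbb R$, $v_s\ge0$, and the $\eta_i$ are independent standard Gaussians. After adding a centered Gaussian that does not depend on $\sigma$, the Hamiltonian has covariance $N\xi(R)$, where
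\[
\xi(z)=\frac{\beta^2}2Q(z)+\sum_s\lambda_sv_sz_s .
\]
We recall the formula of Boursier and Mourrat. We have taken $t=1/2$ in their statement, doubled their time variable, and changed to our normalization of $F$. Let $\phi^*$ be the convex conjugate of $\log\cosh$.

\begin{thm}[{\cite[Theorem 1.1]{BM26}}]\label{thm:BM}
Let $L\ge\max_s(v_s+\beta^2(S\one)_s)$, and let $B_1,\dots,B_m$ be independent Brownian motions. For $[-1,1]$-valued martingales $\alpha_s$ on $[0,L]$, each in the filtration of $B_s$, put $\Gamma_s(r)=\E\alpha_s(r)^2$ and
\begin{align*}
U_s(\alpha_s)&=\E\big[\alpha_s(L)(h_s+B_s(L))-\phi^*(\alpha_s(L))\big]-\frac12\int_0^L(1-\Gamma_s),\\
\Phi_L(\alpha)&=\log2+\frac{\xi(\one)}2+\sum_s\lambda_sU_s(\alpha_s)-\frac12\sup_{z\in[0,1]^m}\Big\{\xi(z)-\sum_s\lambda_s\int_0^L(z_s-\Gamma_s)_+\Big\}.
\end{align*}
Then $F_N$ converges to $F=\sup_\alpha\Phi_L(\alpha)$, and the supremum is attained.
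\end{thm}

Let $\psi_s(y)=\E\log\cosh(h_s+\sqrt y\,\eta)-y/2$, so that $\psi_s'=-f_{h_s}/2$. For $y\in(0,L]$ we claim that
\begin{equation}\label{eq:onebody}
U_s(\alpha_s)\le\psi_s(y)+\frac12\int_0^y\Gamma_s,\qquad\text{with equality if and only if }\alpha_s=\alpha^y,
\end{equation}
where $\alpha^y$ is built from $h_s$ and $B_s$. This is the verification argument of~\cite{AC15}. Drop the index $s$, and let $\hat X(r)=h+B(r)+\int_0^r\mathbf 1_{\{u>y\}}\alpha(u)\,du$. The martingale property, Fenchel's inequality and It\^o's formula give
\begin{align*}
&\E\big[\alpha(L)(h+B(L))-\phi^*(\alpha(L))\big]+\int_y^L\Gamma\ \le\ \E\log\cosh\hat X(L)\\
&\qquad\qquad=\E\log\cosh\hat X(y)+\frac12\int_y^L\Big(1+\Gamma-\E(\alpha-\tanh\hat X)^2\Big).
\end{align*}
This proves the inequality. Equality means that $\alpha=\tanh\hat X$ on $[y,L]$, that is, $\alpha=\alpha^y$.

The next lemma replaces Guerra's replica symmetric bound, whose proof needs convexity.

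\begin{lem}\label{lem:upper}
Let $p\in(0,1]^m$, $\tilde x_s=v_s+\beta^2(Sp)_s$ and $\tilde f_s=f_{h_s}(\tilde x_s)$. Then
\[
F\le P+\sum_s\lambda_s\tilde x_s\frac{(p_s-\tilde f_s)^2}{\tilde f_s},\quad\text{where}\quad
P=\sum_s\lambda_s\E\log2\cosh(h_s+\sqrt{\tilde x_s}\,\eta)+\frac{\beta^2}4Q(\one-p).
\]
\end{lem}

\begin{proof}
Fix $\alpha$. Each $\Gamma_s$ is continuous and nondecreasing. If $y\Gamma_s(y)=\tilde x_sp_s$ has a solution $y_s\in(0,L]$, put $z_s=\Gamma_s(y_s)$. Otherwise put $y_s=L$ and $z_s=\tilde x_sp_s/L>\Gamma_s(L)$. In both cases
\[
z_s\in(0,1],\qquad y_sz_s=\tilde x_sp_s,\qquad\int_0^L(z_s-\Gamma_s)_+=\tilde x_sp_s-\int_0^{y_s}\Gamma_s .
\]
The polynomial $\xi$ has nonnegative coefficients, so it is convex in the variables $\log z_s$. Its tangent inequality at $p$ reads $\xi(z)\ge\xi(p)-\sum_s\lambda_s\tilde x_sp_s\log(y_s/\tilde x_s)$. Insert this $z$ in $\Phi_L(\alpha)$, apply~\eqref{eq:onebody} at $y_s$, and use $\xi(\one)-\xi(p)-\sum_s\lambda_s\tilde x_s(1-p_s)=\frac{\beta^2}{2}Q(\one-p)$. This gives
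\begin{equation}\label{eq:upper}
\begin{aligned}
\Phi_L(\alpha)&\le P+\frac12\sum_s\lambda_s\int_{\tilde x_s}^{y_s}\Big(\frac{\tilde x_sp_s}r-f_{h_s}(r)\Big)dr\\
&\le P+\sum_s\lambda_s\tilde x_s\big(p_s\log u_s-\tilde f_s(u_s-1)\big),\qquad u_s=\sqrt{y_s/\tilde x_s}.
\end{aligned}
\end{equation}
In the second line we used that $\sqrt rf_{h_s}(r)$ is nondecreasing. Finally,
\[
\sup_{u>0}\big(p\log u-f(u-1)\big)=p\log(p/f)-p+f\le(p-f)^2/f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Take $h_s=h$, $v_s=0$ and $p=q$. Then $\tilde f_s=q_s$, and Lemma~\ref{lem:upper} gives $F\le\RS$. Let $\alpha^*=(\alpha^{x_s})_s$, with second moments $\Gamma_s^*$. Using equality in~\eqref{eq:onebody} and writing $z=q+d$, we find
\begin{equation}\label{eq:value}
\Phi_L(\alpha^*)=\RS-\frac12\sup_{-q\le d\le\one-q}G_L(d),\qquad G_L(d)=\frac{\beta^2}2Q(d)-\sum_s\lambda_sJ^L_s(d_s),
\end{equation}
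where $J_s^L(d)=\int_0^L(q_s+d-\Gamma^*_s)_+-\int_0^{x_s}(q_s+d-\Gamma^*_s)$. For $0\le d\le1-q_s$ this equals $\int_0^{L-x_s}(d-D_{x_s})_+$, so by~\eqref{eq:D},
\begin{equation}\label{eq:trunc}
0\le J_{x_s}(d)-J_s^L(d)\le2e^{-(L-x_s)/2}.
\end{equation}

Suppose that $F=\RS$, and let $\alpha$ be a maximizer. All inequalities leading to~\eqref{eq:upper} are then equalities. Hence $u_s=1$ and $y_s=x_s$, and~\eqref{eq:onebody} gives $\alpha=\alpha^*$. By~\eqref{eq:value} and~\eqref{eq:trunc}, \eqref{eq:C} holds for $0\le d\le\one-q$. For the other $d$ it is trivial, since $J_{x_s}(d_s)=\infty$ when $d_s>1-q_s$.

Conversely, assume~\eqref{eq:C}. The coefficients of $Q$ are nonnegative and $J_s^L(0)=0$, so $G_L(d)\le G_L(d_+)+G_L(-d_-)$. By~\eqref{eq:trunc}, $G_L(d_+)\le Ce^{-L/2}$ with $C$ independent of $L$. For the other term write $a_s=a_h(x_s)$. For $r<x_s$, the derivative of $\Gamma_s^*$ is $\E\big(\E[\sech^2X(x_s)\mid X(r)]\big)^2\le a_s$. So for $0\le w\le q$,
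\[
G_L(-w)\le\frac{\beta^2}2Q(w)-\sum_s\lambda_s\int_0^{x_s}(w_s-a_su)_+\,du .
\]
Since $\beta^2(Sw)_s\le x_s$, the right side is nonincreasing in $w_s$ when $w_s\ge a_sx_s$. To bound it we may therefore assume that $w_s\le a_sx_s$ for all $s$. The integrals then equal $w_s^2/(2a_s)$, and~\eqref{eq:AT} shows that the right side is at most zero. Thus $F\ge\Phi_L(\alpha^*)\ge\RS-Ce^{-L/2}$, and we let $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tap}}
We first prove a form of the central limit theorem for cavity fields (compare \cite[Section 1.7]{Tal11} and \cite[Theorem 2.1]{Wu23}) that makes no assumption on the temperature.

\begin{lem}\label{lem:gauss}
Let $\la\cdot\ra$ be the average under a fixed probability measure on a finite set. Let $Y$ be a centered Gaussian field on that set, with covariance $c$ and constant variance $V\le C_0$. Put $A(t)=\log\la e^{tY}\ra$. Let $x\in[0,C_0]$ and $\delta^2=\la(c(\sigma^1,\sigma^2)-x)^2\ra$. Then for $t=\pm1$ and $p\ge2$,
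\[
\Big\|A(t)-t\la Y\ra-\frac{V-x}2\Big\|_p+\big\|A'(t)-\la Y\ra-t(V-x)\big\|_p\le C(p,C_0)\,\delta .
\]
\end{lem}

\begin{proof}
The covariance $\tilde c$ of $\tilde Y=Y-\la Y\ra$ satisfies
\[
\la\tilde c(\sigma^1,\sigma^2)\ra=0,\qquad\la\tilde c(\sigma^1,\sigma^2)^2\ra\le\delta^2,\qquad\la|\tilde c(\sigma,\sigma)-(V-x)|\ra\le3\delta .
\]
Let $t$ be complex with $|t|\le2$. The component of $\la e^{t\tilde Y-t^2\tilde c(\sigma,\sigma)/2}\ra$ in the $n$-th Wiener chaos has $L^2$ norm $|t|^n(\la\tilde c(\sigma^1,\sigma^2)^n\ra/n!)^{1/2}$. This is zero for $n=1$ and at most $C^n\delta/\sqrt{n!}$ for $n\ge2$. By hypercontractivity, the $L^p$ norm is larger by a factor of at most $(p-1)^{n/2}$. Sum over $n$, and use Minkowski's inequality to replace $\tilde c(\sigma,\sigma)$ by $V-x$. We obtain
\[
\big\|\la e^{t\tilde Y}\ra-e^{t^2(V-x)/2}\big\|_p\le C\delta .
\]
Cauchy's formula gives the same bound for the derivative at $t=\pm1$. The lemma follows, since $\la e^{\pm\tilde Y}\ra\ge1$.
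\end{proof}

Fix $i\in I_s$. Let $\la\cdot\ra_-$ be the Gibbs average after all terms containing $\sigma_i$ are deleted from $H_N$. Let
\[
Y(\sigma)=\frac\beta{\sqrt N}\sum_{j\ne i}g_{ij}\sigma_j,\qquad A(t)=\log\la e^{tY}\ra_-,
\]
and let $\E_Y$ be the expectation over $Y$ alone. The covariance and variance of $Y$ are $c=\beta^2(SR)_s+O(1/N)$ and $V=x_s+b_s+O(1/N)$. By Lemma~\ref{lem:gauss}, $A(\pm1)$ and $A'(\pm1)$ are bounded in every $L^p$.

The law of the remaining spins under $\la\cdot\ra$ has density $\cosh(h+Y)/\la\cosh(h+Y)\ra_-$. For two replicas, the $\E_Y$-mean of the product of these densities lies in $[1/C,C]$, by $\cosh\ge1$ and Jensen's inequality. So every deterministic function $\varphi\ge0$ of two replicas of the remaining spins satisfies
\begin{equation}\label{eq:compare}
C^{-1}\E\la\varphi\ra_-\le\E\la\varphi\ra\le C\,\E\la\varphi\ra_- .
\end{equation}

The Gibbs probabilities $w_\pm$ of $\sigma_i=\pm1$ are proportional to $e^{\pm h+A(\pm1)}$. Hence $\la\sigma_i\ra=\tanh\zeta$ with $\zeta=h+\frac12(A(1)-A(-1))$, and $\la Y\ra=w_+A'(1)+w_-A'(-1)$. This gives the identity
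\begin{equation}\label{eq:exact}
\begin{gathered}
\cE_i=\tanh\zeta-\tanh(\zeta+w_+T_+-w_-T_-),\\
T_\pm=\pm\Big(A'(\pm1)-\frac{A(1)-A(-1)}2\Big)-b_s .
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:gauss} with $x=x_s$, conditionally on $\la\cdot\ra_-$, and then Jensen's inequality and~\eqref{eq:compare}. We get
\begin{equation}\label{eq:direct}
\E\,\cE_i^{2k}\le C\,\E\big\la(S(R-q))_s^{2k}\big\ra+CN^{-2k}.
\end{equation}
There is a converse.

\begin{lem}\label{lem:converse}
Let $h>0$. If $\E\,\cE_i^2\to0$ for $i\in I_s$, then $\E\la(S(R-q))_s^2\ra\to0$.
\end{lem}

\begin{proof}
The variables $\zeta$ and $A(\pm1)$ are tight, so~\eqref{eq:exact} implies that, in probability,
\[
e^{h}e^{A(1)}T_+-e^{-h}e^{A(-1)}T_-\to0 .
\]
The map $Y\mapsto-Y$ preserves the law and exchanges $e^{A(1)}T_+$ with $e^{A(-1)}T_-$. So the same limit holds with these two variables exchanged. As $h\ne0$, the two relations force $T_\pm\to0$ in probability, and hence in $L^2$. Thus, with $T=A'(1)-A'(-1)=T_++T_-+2b_s$, the variable $\eps_N=(\E_Y(T-2b_s)^2)^{1/2}$ tends to zero in probability.

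Fix a configuration $\tau$ and $u>0$. Under the density $e^{uY(\tau)-u^2V/2}$, the field $Y$ has the law of $Y+uc(\cdot,\tau)$. Convexity of $A$ and $A(0)=0$ give $A(1)+A(-1)\le T$. Integrate this against the density, with Jensen's inequality on the left and Cauchy-Schwarz on the right:
\[
\log\la e^{uc(\cdot,\tau)}\ra_-+\log\la e^{-uc(\cdot,\tau)}\ra_-\le2b_s+e^{u^2V/2}\eps_N .
\]
The left side is at least $\log(1+u^2\Var_-c(\cdot,\tau))$, where $\Var_-$ is the variance under $\la\cdot\ra_-$. Letting $N\to\infty$ and then $u\to\infty$ shows that $\max_\tau\Var_-c(\cdot,\tau)\to0$ in probability. By the Efron-Stein inequality, $\la(c-\bar c)^2\ra_-\to0$ in probability, where $\bar c=\la c\ra_-\in[0,V]$.

Lemma~\ref{lem:gauss} with $x=\bar c$ now gives $T-2(V-\bar c)\to0$ in probability. Therefore $\bar c\to x_s$, and $\E\la(c-x_s)^2\ra_-\to0$ because $c$ is bounded. We conclude by~\eqref{eq:compare}.
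\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tap}(i)]
We use the scheme of Aizenman, Sims and Starr~\cite{ASS03}. Let $\beta\in\sT_h$. Remove the spin $N$, let $s$ be its species, and let $Z_N^-$ be the partition function of $\la\cdot\ra_-$. By Lemma~\ref{lem:converse} and~\eqref{eq:compare}, $S(R-q)\to0$ in $L^2$ under $\E\la\cdot\ra_-$, and hence also $Q(R)\to Q(q)$. Lemma~\ref{lem:gauss} gives
\[
\E\log\frac{Z_N}{Z_N^-}=\E\log\big(e^{h+A(1)}+e^{-h+A(-1)}\big)=\E\log2\cosh(h+\sqrt{x_s}\,\eta)+\frac{b_s}2+o(1).
\]
In law, $H_{N-1}$ is the Hamiltonian of $\la\cdot\ra_-$ plus an independent Gaussian field with constant variance and covariance $\frac{\beta^2}2Q(R)+O(1/N)$. The same lemma gives
\[
\E\log Z_{N-1}-\E\log Z_N^-=\frac{\beta^2}4\big(Q(\one)-Q(q)\big)+o(1).
\]
Subtract and average over $N$. Species $s$ occurs with frequency $\lambda_s$, and
\[
\frac12\sum_s\lambda_sb_s-\frac{\beta^2}4\big(Q(\one)-Q(q)\big)=\frac{\beta^2}4Q(\one-q).
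\]
So $F=\RS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tap}(ii)]
Assume $F=\RS$ and fix $s$. By~\eqref{eq:direct}, it is enough to prove
\begin{equation}\label{eq:two}
\E\la R_s^2\ra\to q_s^2\qquad\text{and}\qquad\liminf_N\E\la R_s\ra\ge q_s,
\end{equation}
since then $\E\la(R_s-q_s)^2\ra\to0$. Up to a centered term that does not depend on $\sigma$, write the interaction inside $I_s$ as $\beta\Delta_{ss}(2N)^{-1/2}\sum_{i,j\in I_s}\tilde g_{ij}\sigma_i\sigma_j$, with independent standard Gaussians $\tilde g_{ij}$.

Multiply this interaction by $u$. The free energy is convex in $u$, and its derivative at $u=1$ is $\frac12\beta^2\lambda_s^2\Delta^2_{ss}(1-\E\la R_s^2\ra)+o(1)$. Lemma~\ref{lem:upper} with $p=q$ bounds its limit by a smooth function of $u$. At $u=1$ this function equals $\RS=F$ and has derivative $\frac12\beta^2\lambda_s^2\Delta^2_{ss}(1-q_s^2)$. Comparing difference quotients on both sides of $u=1$ proves the first part of~\eqref{eq:two}.

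For the second part we extract a Gaussian external field from the row sums of the couplings. Let $n=|I_s|$, $M(\sigma)=n^{-1}\sum_{i\in I_s}\sigma_i$ and $\bar g_i=n^{-1/2}\sum_{j\in I_s}\tilde g_{ij}$. The Hamiltonian is the sum of
\[
H'(\sigma)=\gamma_NM(\sigma)\sum_{i\in I_s}\bar g_i\sigma_i,\qquad\gamma_N=\beta\Delta_{ss}\sqrt{n/(2N)}\to\gamma>0,
\]
and a field independent of $H'$. Let $\hat F_N(u)$ be the free energy with $H'$ replaced by $uH'$. For $u=\sqrt{1+\eps}$ with $\eps\in[0,1]$, this amounts in law to adding an independent copy of $\sqrt\eps H'$. On the slice $\{M=w\}$, the added term is a Gaussian field of variance $\eps\gamma_N^2w^2$ on species $s$.

Let $\mu=\E\tanh(h+\sqrt{x_s}\,\eta)$, which is positive because $h>0$. In the partition function of the slice, insert the factor $e^{\ell n(M-w)}=1$ and then drop the constraint. By Lemma~\ref{lem:upper} with $p=q$, $h_s=h+\ell$ and $v_s=\eps\gamma^2w^2$, and a Taylor expansion, the free energy of the slice is at most
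\[
\RS+\lambda_s\Big(\ell(\mu-w)+\frac\eps2\gamma^2w^2(1-q_s)+C_1(\ell^2+\eps^2)\Big)+o(1)
\]
for some $C_1\ge1$ and all $|\ell|\le1$. The $o(1)$ is uniform, since $F_N$ is Lipschitz in $(h_s,v_s)$ uniformly in $N$. With $\ell=(w-\mu)/(2C_1)$, the terms containing $\ell$ add up to $-(w-\mu)^2/(4C_1)$.

There are at most $N+1$ slices, and the logarithms of their partition functions have sub-Gaussian fluctuations of order $\sqrt N$. For $\eps=0$, the bound and $F=\RS$ therefore show that $M\to\mu$ in probability under $\E\la\cdot\ra$. For $\eps>0$, maximizing over $w$ gives
\[
\limsup_N\hat F_N(\sqrt{1+\eps})\le\RS+\frac\eps2\lambda_s\gamma^2\mu^2(1-q_s)+C\eps^2 .
\]
On the other hand, $\hat F_N$ is convex and $\hat F_N(1)\to\RS$. Gaussian integration by parts and $M\to\mu$ give $\hat F_N'(1)=\lambda_s\gamma^2\mu^2(1-\E\la R_s\ra)+o(1)$. Letting $N\to\infty$ and then $\eps\downarrow0$ proves the second part of~\eqref{eq:two}.
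\end{proof}

The last part combines Lata{\l}a's argument~\cite[Section 1.4]{Tal11}, extended to several species in~\cite{DW21}, with the quadratic coupling of Guerra and Toninelli~\cite{GT02}. The use of the Kearns-Saul inequality in this setting is due to Kusuoka and Nakajima~\cite{KN26}, for one species. We let the order of the moment decrease along the interpolation.

\begin{proof}[Proof of Theorem~\ref{thm:tap}(iii)]
Let $G_t$ and $\la\cdot\ra_t$ be the Gibbs measure and average when the couplings are multiplied by $\sqrt t$ and each spin of species $s$ receives an independent Gaussian field of variance $(1-t)x_s$. Put $\cQ=NQ(R-q)\ge0$. The $t$-derivative of the covariance of the Hamiltonian is $\beta^2\cQ/2$ plus a constant.

For $\gamma>0$ let $W=\log\la e^{\gamma\cQ}\ra_t\ge0$. Let $\pi$ be the probability measure proportional to $e^{\gamma\cQ}G_t^{\otimes2}$, and let $\pi_1$ be its marginal. For fixed $\gamma$ and $n\in(0,1]$, Gaussian interpolation gives
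\begin{align*}
\partial_t\E e^{nW}&=\frac{n\beta^2}4\E\Big[e^{nW}\Big(2\pi(\cQ)-4\pi_1^{\otimes2}(\cQ)+2\la\cQ\ra_t+4n(\pi_1-G_t)^{\otimes2}(\cQ)\Big)\Big]\\
&\le\frac{n\beta^2}2\E\Big[e^{nW}\big(\pi(\cQ)+3\la\cQ\ra_t\big)\Big].
\end{align*}
Now $\pi(\cQ)=\partial_\gamma W$, and $\la\cQ\ra_t\le W/\gamma$ by Jensen's inequality. So for $\gamma_0>0$, the quantity $\E e^{nW}$ is nonincreasing in $t$ along the path
\[
\gamma(t)=\gamma_0+\frac{\beta^2}2(1-t),\qquad n(t)=\exp\Big(-\frac{3\beta^2t}{2\gamma_0}\Big).
\]
Since $n(1)\le1$, we deduce that
\[
\E\la e^{n(1)\gamma_0\cQ}\ra\le\E\la e^{\gamma_0\cQ}\ra^{n(1)}\le\E\la e^{\gamma(0)\cQ}\ra_0 .
\]
Under $\E\la\cdot\ra_0$ the products $\sigma_i^1\sigma_i^2$ are independent signs, with mean $q_s$ for $i\in I_s$. The Kearns-Saul inequality~\cite{KS98} states that such a sign $\chi$ satisfies $\E e^{u(\chi-q_s)}\le e^{\omega(q_s)u^2/2}$ for all real $u$. Linearize the positive semi-definite form $\cQ$ with a Gaussian vector and apply this inequality. It follows that $\E\la e^{\gamma(0)\cQ}\ra_0$ is bounded in $N$ if $(2\gamma_0+\beta^2)\rho(S\diag(\omega(q_s)))<1$, which holds for small $\gamma_0$.

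Hence $\E\la Q(R-q)^k\ra\le CN^{-k}$ for every $k$. The Cauchy-Schwarz inequality for $Q$ gives $(Sd)_s^2\le CQ(d)$, and~\eqref{eq:direct} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pattern}}\label{sec:pattern}
Although $\Delta^2$ is symmetric, unequal populations make the influence between species almost one-sided.

\begin{lem}\label{lem:tri}
Every lower triangular matrix $S^0$ with nonnegative entries is a limit of matrices $S=\Delta^2\Lambda$ of regular models.
\end{lem}

\begin{proof}
We may assume that $S^0_{st}>0$ for $t\le s$. For a rational $\eps>0$, let $\lambda_s$ be proportional to $\eps^s$, assign the species periodically, and put $\Delta^2_{st}=\Delta^2_{ts}=S^0_{st}/\lambda_t$ for $t\le s$. Then $S_{st}=S^0_{st}$ for $t\le s$. For $t<s$ we have $S_{ts}=S^0_{st}\eps^{s-t}$, which tends to zero with $\eps$. Also $\Lambda^{1/2}\Delta^2\Lambda^{1/2}\to\diag(S^0_{ss})$, so $\Delta^2$ is positive definite for small $\eps$.
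\end{proof}

Suppose that, for a lower triangular $S^0$, the solution of~\eqref{eq:fix} satisfies
\begin{equation}\label{eq:goal}
\max_s\beta^2S^0_{ss}\,\omega(q_s)<1\ \text{ on }K_+,\qquad\max_s\beta^2S^0_{ss}\,a_h(x_s)>1\ \text{ on }K_-,
\end{equation}
for all $h$ in a compact subset of $(0,\infty)$. The first maximum equals $\beta^2\rho(S^0\diag(\omega(q_s)))$. By Lemma~\ref{lem:fix} and compactness, this spectral inequality and the second inequality persist for regular models with $S$ close to $S^0$. For such a model, Theorem~\ref{thm:tap} gives~\eqref{eq:rate} and $F=\RS$ on $K_+$. On $K_-$, Corollary~\ref{cor:tests} and~\eqref{eq:kappa} give $F<\RS$, so $\beta\notin\sT_h$. It therefore suffices to arrange~\eqref{eq:goal}. We need two facts.

\begin{itemize}
\item[(a)] For every $\tau_0$ there is $\bar x$ such that $\tau_0\,\omega(f_h(x))<1$ for all $x\ge\bar x$ and all $h$.
\item[(b)] For every compact $K\subset(1,\infty)$ there is $\eps_0>0$ with the following property. If $\tau\in K$, $h,v\in[0,\eps_0]$ and $x=v+\tau f_h(x)$, then $\tau a_h(x)>1$.
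\end{itemize}
Fact (a) follows from~\eqref{eq:tail}, since $\omega(u)\to0$ as $u\to1$. By compactness, it is enough to check (b) for $h=v=0$. If $x=0$, then $\tau a_0(x)=\tau>1$. If $x>0$, then $\tau a_0(x)=xa_0(x)/f_0(x)$. This exceeds one by the Gaussian Poincar\'e inequality, which is strict for the odd nonlinear function $\tanh$.

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Let $(l_j,r_j)$, $1\le j\le k$, be the components of the open $\delta$-neighborhood of $K_-$. For small $\delta$ we have $l_j>0$ and $[l_j,r_j]\cap K_+=\emptyset$. Each set $K_-\cap(l_j,r_j)$ is compact. Fix $G$ with $G\beta^2\ge2$ on $K_+\cup K_-$. We use a chain of $n$ species followed by $k$ self-interacting species. The nonzero entries of $S^0$ are
\[
S^0_{i,i-1}=G\quad(2\le i\le n),\qquad S^0_{n+j,n}=h_0^{-2}G^{1-n}r_j^{-2n},\qquad S^0_{n+j,n+j}=l_j^{-2}.
\]
Along the chain, $q_1=\tanh^2h$ and $q_i=f_h(G\beta^2q_{i-1})$. Since $f_h(x)/(h^2+x)\to1$ as $(h,x)\to0$, we have $q_n/h^2\to\sum_{i=0}^{n-1}(G\beta^2)^i$ as $h\to0$, uniformly on $K_+\cup K_-$. This sum lies between $(G\beta^2)^{n-1}$ and twice that number. So for fixed $n$ and all small $h_0$,
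\[
x_{n+j}=v_j+\tau_jf_h(x_{n+j}),\qquad\tau_j=\frac{\beta^2}{l_j^2},\qquad\frac1{2\Theta^2}\Big(\frac\beta{r_j}\Big)^{2n}\le v_j\le3\Theta^2\Big(\frac\beta{r_j}\Big)^{2n},
\]
where $v_j=\beta^2S^0_{n+j,n}q_n$, for all $\beta\in K_+\cup K_-$ and $h\in[h_0/\Theta,\Theta h_0]$.

Take $\bar x$ from (a) for the largest value of the $\tau_j$ on $K_+$. Take $\eps_0$ from (b) for the set of values of the $\tau_j$ on the sets $K_-\cap(l_j,r_j)$. Neither depends on $n$ or $h_0$. Choose $n$ so large that the lower bound for $v_j$ exceeds $\bar x$ on $K_+\cap(r_j,\infty)$, and the upper bound is below $\eps_0$ on $K_-\cap(l_j,r_j)$. Then let $h_0\le\eps_0/\Theta$ be small enough for these bounds to hold.

Let $\beta\in K_+$. For each $j$, either $\beta<l_j$ and $\tau_j<1$, or $\beta>r_j$ and (a) applies. In both cases $\tau_j\omega(q_{n+j})<1$. If $\beta\in K_-$, then $\beta\in(l_j,r_j)$ for some $j$, and (b) gives $\tau_ja_h(x_{n+j})>1$. This proves~\eqref{eq:goal}.
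\end{proof}

\begin{proof}[Proof of Example~\ref{ex:two}]
Take $\eps_0$ from (b) with $K=\{4\}$ and $\bar x$ from (a) with $\tau_0=16$, and let $S^0$ be the matrix in the example. For $\beta<1$, the bound $f_h(x)\le h^2+x$ gives $q_1\le h^2/(1-\beta^2)$. Hence $q_1/h^2\to1/(1-\beta^2)$ as $h\to0$. So $x_2=v+16\beta^2f_h(x_2)$ with $v\to\eps_0\beta^2/(1-\beta^2)$. At $\beta=1/2$ this limit is $\eps_0/3$. Choose $\beta_1\in(1/2,1)$ at which it exceeds $\bar x$. For small $h$, \eqref{eq:goal} holds with $K_+=\{1/5,\beta_1\}$ and $K_-=\{1/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}
Differentiating the Gaussian density in its variance shows that the expectation in~\eqref{eq:hstar} equals $\Psi(h,x):=2xf_h'(x)-f_h(x)$.

\begin{lem}\label{lem:hstar}
We have $0<h_*<\infty$. For $h\ge0$, there is $x>0$ with $\Psi(h,x)>0$ if and only if $h<h_*$.
\end{lem}

\begin{proof}
The set of such $h$ is open in $[0,\infty)$. It contains $0$, because $\Psi(0,x)=x+O(x^2)$. It is bounded, because $\Psi=-1+\E[(2-\eta^2)\sech^2(h+\sqrt x\,\eta)]\le1-2f_h(x)$ and $\inf_xf_h(x)\to1$ as $h\to\infty$. For the last limit, use~\eqref{eq:tail} when $x\ge h$ and Chebyshev's inequality when $x<h$.

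It remains to show that $\Psi(h,x)>0$ and $0\le h'<h$ imply $\Psi(h',x)>0$. By the heat equation, $\Psi(h,x)=\E\,w(h+\sqrt x\,\eta)$, where
\[
w=2x(1-\tanh^2)(1-3\tanh^2)-\tanh^2 .
\]
This is a quadratic polynomial in $\tanh^2$ that is positive at $0$ and negative at $1$. So for some $z_0>0$, the even function $w$ is positive for $|z|<z_0$ and negative for $|z|>z_0$. Now $\Psi(h,x)$ has the sign of $\int w(z)\cosh(hz/x)e^{-z^2/2x}dz$. The ratio $r(z)=\cosh(h'z/x)/\cosh(hz/x)$ is decreasing in $|z|$, so $w(z)r(z)\ge w(z)r(z_0)$. The integral for $h'$ is therefore at least $r(z_0)$ times the integral for $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}(i)]
Let $h\ge h_*$. By Lemma~\ref{lem:hstar}, $f_h(x)/\sqrt x$ is nonincreasing. Together with~\eqref{eq:mono}, this gives
\[
\big|\log\big(f_h(x)/f_h(x')\big)\big|\le\tfrac12|\log(x/x')|\qquad\text{for }x,x'>0 .
\]
Let $\beta\in\sR_h$, $\beta'<\beta$ and $\vartheta=(\beta/\beta')^2$. Let $x$ and $x'$ be the corresponding solutions of~\eqref{eq:fix}, and put $u=\max_s|\log(x_s/x_s')|$. By~\eqref{eq:fix}, $|\log(x_s/x'_s)-\log\vartheta|\le u/2$ for all $s$. Hence $u\le2\log\vartheta$, and then
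\[
x_s'\le x_s\le\vartheta^2x_s' .
\]
By~\eqref{eq:D}, $D_{x_s'}\le\vartheta D_{x_s}$, and so $J_{x_s'}(d)\ge\vartheta J_{x_s}(d/\vartheta)$. Condition~\eqref{eq:C} at $\beta$ now yields
\[
\sum_s\lambda_sJ_{x_s'}(d_s)\ge\vartheta\,\frac{\beta^2}2Q(d/\vartheta)=\frac{\beta'^2}2Q(d)\qquad\text{for all }d\in[0,\infty)^m .
\]
Thus $\beta'\in\sR_h$, by Theorem~\ref{thm:crit}.

The set $\sR_h$ contains $(0,\beta_c]$, by Corollary~\ref{cor:tests} and $\kappa\le1$. It is closed in $(0,\infty)$, since $F$ and $\RS$ are continuous in $\beta$. It is bounded: \eqref{eq:mono} gives $1/a_h(x_s)\le C\sqrt{1+x_s}\le C(1+\beta)$ with constants independent of $\beta$, so~\eqref{eq:AT} fails at $d=\one$ for large $\beta$. The statements about $\sT_h$ follow from Theorem~\ref{thm:tap}. A convex model has positive diagonal because $\Delta^2$ has no zero row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}(ii)]
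Let $0<h<h_*$. By Lemma~\ref{lem:hstar} there is $y>0$ with $\nu:=yf_h'(y)/f_h(y)>1/2$. Consider the chain of $n$ species whose nonzero entries are
\[
S^0_{21}=\frac y{\tanh^2h},\qquad S^0_{i,i-1}=\frac y{f_h(y)}\quad(3\le i\le n).
\]
At $\beta=1$ we have $x_i=y$ for all $i\ge2$. There the derivatives $u_i=d\log q_i/d\log\beta^2$ satisfy $u_1=0$ and $u_i=\nu(1+u_{i-1})$. So $u_n=\nu+\dots+\nu^{n-1}$. Since $\nu>1/2$, we can fix $n$ with $u_n>1$.

The function $p(\beta)=q_n(\beta)/\beta^2$ is positive and real analytic on $(0,\infty)$. It tends to infinity as $\beta\downarrow0$, and $p'(1)>0$. So it has a local minimum at some $\beta_\circ\in(0,1)$, which is strict by analyticity. Choose $\theta>1$ such that $p>p(\beta_\circ)$ on $[\beta_\circ/\theta,\theta\beta_\circ]\setminus\{\beta_\circ\}$.

Let $K_\pm\subset[1,\theta]$ be given. For $r\in K_-$, the function $p_r(\beta)=p(\beta_\circ\beta/r)$ attains its minimum over $[1,\theta]$ only at $r$. Choose a level $l_r$ with $p(\beta_\circ)<l_r<\min_{K_+}p_r$. The open sets $\{p_r<l_r\}$ cover $K_-$, and we keep finitely many that still cover it. Taking maxima over the retained $r$, there is $\eps>0$ such that
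\begin{equation}\label{eq:levels}
\max_r\sqrt{l_r/p_r}<1\ \text{ on }K_+,\qquad\max_r\sqrt{l_r/p_r}>1+\eps\ \text{ on }K_- .
\end{equation}

For each retained $r$, take a copy of the chain with all entries multiplied by $(\beta_\circ/r)^2$. Its last species $t$ has $q_t=(\beta_\circ\beta/r)^2p_r(\beta)$. Append one more species $s=s(r)$, with
\[
S^0_{st}=\frac{G^2r^2}{\beta_\circ^2\,l_r},\qquad S^0_{ss}=\frac G{c_*},
\]
where $G$ is large. Let $S^0$ be the direct sum of these lower triangular blocks. Then $x_{s(r)}=G^2\beta^4p_r(\beta)/l_r+O(G)$.

Put $\bar\kappa(x)=\min(1,c_*/\sqrt x)$, which is continuous on $[0,\infty)$. By~\eqref{eq:kappa}, $\kappa\le\bar\kappa$, and there is $\bar x$ such that $\kappa\ge\bar\kappa/(1+\eps)$ on $(\bar x,\infty)$. As $G\to\infty$, uniformly on $[1,\theta]$,
\[
\beta^2S^0_{ss}\,\bar\kappa(x_s)\to\sqrt{l_r/p_r(\beta)}\qquad\text{for }s=s(r).
\]
By~\eqref{eq:levels}, we can fix $G$ such that $x_{s(r)}>\bar x$ on $[1,\theta]$ for every retained $r$, and
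\[
\beta^2\rho\big(S^0\diag(\bar\kappa(x_s))\big)<1\ \text{ on }K_+,\qquad\max_r\beta^2S^0_{s(r)s(r)}\,\bar\kappa(x_{s(r)})>1+\eps\ \text{ on }K_- .
\]
By Lemmas~\ref{lem:fix} and~\ref{lem:tri}, these strict inequalities also hold for some regular model. For that model, Corollary~\ref{cor:tests} gives $K_+\subset\sR_h$ and $K_-\cap\sR_h=\emptyset$, and Theorem~\ref{thm:tap}(ii) gives $\sT_h=\sR_h$. Interlacing finite sets $K_\pm$ produce as many components as we wish.
\end{proof}

\end{document}
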